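\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\trans}{{\mathrm{T}}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dw}{d_{\mathrm{W}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\phi}{\varphi}

\title{The distance from compound Poisson models to Mack's distribution-free chain ladder at large exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
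Compound Poisson loss models violate the assumptions of Mack's distribution-free chain ladder, and yet they lead to Mack's estimator when exposure is large. We show that the agreement extends to the joint distribution of all past and future payments, once the exposures are given a lognormal uncertainty that dominates the sampling noise. For a fixed number $T$ of periods and nonsingular claim sizes with finite variance, the compound Poisson model is then within $o(1)$ in total variation of a model that satisfies Mack's assumptions exactly. We characterize the nonsingular models with several payments per claim that share this property. For integer-valued or nonsingular claim sizes with all moments, and expected cell counts at least a power of the exposure $\alpha$, we determine the Hellinger distance to the Mack models with matching parameters, with its exact asymptotic constant and with $T$ allowed to grow. If, in addition, claim sizes are nonconstant, development periods have comparable weights and $T\to\infty$, we obtain the threshold for testing. For unknown nonrandom exposures, Mack's assumptions (with a bound on the variance parameters) cannot be refuted from the triangle when $\alpha\gg T^2\log T$, and they can when $\alpha\ll T^2\log T$.
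\end{abstract}

\noindent {\bf Keywords}: claims reserving, chain ladder, large exposure asymptotics, Hellinger distance, model testing

\section{Introduction}

We study the relation between the two kinds of stochastic models that are used to justify the chain ladder method of claims reserving. Mack's distribution-free chain ladder \cite{Mack93} prescribes the conditional mean and variance of the next accumulated claims amount, given the earlier ones. The Poisson model of Renshaw and Verrall \cite{RV98}, and more generally the compound Poisson model of risk theory, builds the run-off triangle from individual claims and has independent incremental amounts. Under Mack's assumptions the expected future payments are proportional to the payments made so far. In the compound Poisson model they do not depend on these payments at all.

How much this difference matters has been disputed for a long time. Mack and Venter \cite{MV00} pointed out that the true expected reserves of the two models differ, and concluded that only the distribution-free model underlies the chain ladder. Verrall and England \cite{VE00} disagreed. The models continue to be treated as non-nested alternatives, see e.g.~the discussion by Van Oirbeek \cite{VO26a}. In practice one checks Mack's assumptions with diagnostics such as those in \cite{Mack94}, and then applies formulas derived from them.

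Two earlier results suggest a closer relation. Verrall \cite{Verrall00} integrated out the row parameters of the Poisson model against an improper prior and obtained a recursive negative binomial model whose conditional moments have Mack's form. That calculation uses the fact that the accumulated number of claims is sufficient for the row parameter, which fails in general for claims amounts. Engler and Lindskog \cite{EL23} allowed general claim sizes and showed that Mack's estimator of conditional mean squared error of prediction emerges from the compound Poisson model as the exposure $\alpha$ tends to infinity, even though Mack's assumptions are false in that model. Related asymptotics were used by Harnau and Nielsen \cite{HN18}, and compound Poisson triangles with random row intensities were studied by Van Oirbeek \cite{VO26b}. These results leave open how far a compound Poisson triangle is from satisfying Mack's assumptions, and whether the violation can be seen in data.

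The present paper answers these two questions. We regard Mack's assumptions as a set of probability laws and measure the distance from the compound Poisson model to that set. Exposures are unknown in the chain ladder method, and we express this by attaching to each of them a lognormal relative error of size $\eps$, where $\alpha^{-1/2}\ll\eps\leq1$. There are three main results.
\begin{itemize}
\item For a fixed number $T$ of periods, finite second moments and a nonsingularity condition, the total variation distance tends to zero if and only if the chain ladder residuals of a single claim are uncorrelated (Theorem \ref{thm:equiv}). The classical compound Poisson model has this property. Hence the agreement is not special to Mack's estimator: it holds for the distribution of every function of past and future payments.
\item For the classical model, with integer-valued or nonsingular claim sizes having all moments and with expected cell counts at least a power of $\alpha$, we find the distance to the Mack models with matching parameters up to a factor $1+o(1)$ (Theorem \ref{thm:distance}). Here $T$ may grow with $\alpha$. Besides a term due to $\eps$, the distance contains a term governed by the third moment of the claim size. This term vanishes for constant claim sizes, which is the case covered by \cite{Verrall00}.
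\item For nonconstant claim sizes of this kind, $T\to\infty$ and development periods of comparable weight, the second term determines when Mack's assumptions can be refuted (Theorem \ref{thm:test}). The threshold is $\alpha\asymp T^2\log T$. This statement involves no random exposures.
\end{itemize}

Section \ref{sec:model} introduces the compound Poisson models, and Section \ref{sec:mack} the sets of Mack models. Section \ref{sec:results} contains the results. Section \ref{sec:num} evaluates the distance formula for a standard development pattern. All proofs are collected in Section \ref{sec:proofs}.

\section{The model}\label{sec:model}

There are $T\geq2$ accident periods and $T$ development periods. We write $C_{i,t}$ for the accumulated amount of accident period $i$ after $t$ development periods and $X_{i,t}=C_{i,t}-C_{i,t-1}$ for the increments, with $C_{i,0}=0$. All laws below are laws of an array $(C_{i,t}: i\leq T,\ t\leq T_i)$. The array is either the \emph{triangle}, $T_i=T-i+1$, or the \emph{square}, $T_i=T$, which also contains the amounts to be predicted.

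Following \cite{EL23}, we call the classical loss model the {\bf special model}. Its parameters are $\alpha>0$, $\lambda=(\lambda_1,\dots,\lambda_T)\in(0,\infty)^T$, positive weights $q_1,\dots,q_T$ with sum $1$, and the law of a claim size $Z>0$. Put
\[
\beta_t=q_1+\dots+q_t,\qquad m_{i,t}=\alpha\lambda_iq_t,\qquad n_{i,t}=\alpha\lambda_i\beta_t .
\]
The $X_{i,t}$ are independent, and $X_{i,t}$ is a sum of a $\Pois(m_{i,t})$ number of independent copies of $Z$. With $\mu_k=\E[Z^k]$, we define
\begin{align}\label{eq:par}
\phi=\frac{\mu_2}{\mu_1},\qquad f_t=\frac{\beta_{t+1}}{\beta_t},\qquad \sigma_t^2=\phi f_t(f_t-1),\qquad \kappa=\frac{\mu_1\mu_3}{\mu_2^2}-1 .
\end{align}
The constants $f_t$ and $\sigma_t^2$ are those appearing in the limits of Mack's parameter estimators in \cite[Theorem 1]{EL23}. By the Cauchy--Schwarz inequality $\kappa\geq0$, with equality if and only if $Z$ is constant. The case $\kappa=0$ is the over-dispersed Poisson model.

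We denote the law of the array by $P_\lambda$. For $\eps>0$, we denote by $P_{\lambda,\eps}$ the law obtained when each $\lambda_i$ is replaced by
\[
\lambda_i\Theta_i,\qquad \Theta_i=e^{\eps G_i},
\]
where $G_1,\dots,G_T$ are independent, standard normal and unobserved. Thus $P_{\lambda,\eps}$ is an average of laws $P_{\lambda'}$. For small $\eps$, the average is essentially over a small neighborhood of $\lambda$.

\subsection{The general model}

In the {\bf general model} a claim may be paid in several dependent instalments. A claim is a random vector $L=(L_1,\dots,L_T)$ of accumulated payments, $0\leq L_1\leq\dots\leq L_T$. The rows of the array are independent, and row $i$ is a sum of a $\Pois(\alpha\lambda_i)$ number of independent copies of $L$. The laws $P_\lambda$ and $P_{\lambda,\eps}$ are defined as before. A law is called \emph{nonsingular} if it has a nonzero absolutely continuous component. We assume:
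\begin{itemize}
\item[(G)] $\E[L_T^2]<\infty$, and some convolution power of the law of $L$ is nonsingular on $\mathbb{R}^T$.
\end{itemize}
Put
\begin{align}\label{eq:pargen}
\ell_t=\E[L_t],\qquad f_t=\frac{\ell_{t+1}}{\ell_t},\qquad \eta_t=L_{t+1}-f_tL_t,\qquad \sigma_t^2=\frac{\E[\eta_t^2]}{\ell_t}.
\end{align}
By (G), $\E[LL^\trans]$ is positive definite, so $\ell_1>0$, $f_t>1$ and $\sigma_t^2>0$.

The special model is the case $L_t=ZI\{D\leq t\}$, where $D$ is independent of $Z$ and $\P(D=t)=q_t$. Then \eqref{eq:pargen} agrees with \eqref{eq:par}. Condition (G) holds if $Z$ is nonsingular with finite variance, because $T$ claims have $T$ different delays with positive probability. Moreover, for $s<t$,
\begin{align}\label{eq:uncorr}
\E[\eta_s\eta_t]=-(f_t-1)\mu_2\big(q_{s+1}-(f_s-1)\beta_s\big)=0 .
\end{align}

\section{Mack's distribution-free chain ladder}\label{sec:mack}

A law of a nonnegative array is a \emph{Mack model} with parameters $(f'_t,\sigma_t'^2)_{t<T}$ if the rows are independent and, for $t<T_i$,
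\begin{align}\label{eq:mack}
\E[C_{i,t+1}\mid C_{i,1},\dots,C_{i,t}]=f'_tC_{i,t},\qquad
\var(C_{i,t+1}\mid C_{i,1},\dots,C_{i,t})=\sigma_t'^2C_{i,t}.
\end{align}
These are conditions on regular conditional distributions, and the first column is unrestricted. In the special model, neither $P_\lambda$ nor $P_{\lambda,\eps}$ is a Mack model for any $\alpha$, since $C_{1,1}=0<C_{1,2}$ has positive probability.

Given a model from Section \ref{sec:model}, let $\M$ be the set of Mack models with the matching parameters $f'_t=f_t$ and $\sigma_t'^2=\sigma_t^2$. For $K\geq1$, let $\M_K\supset\M$ be the set of Mack models with arbitrary $f'_t$ and with $\sigma_t'^2\leq K\sigma_t^2$. The variance bound prevents one from adjusting conditional means freely by moving tiny masses far out, as in Bahadur and Savage \cite{BS56}. Whenever we prove that a Mack model is close to a compound Poisson model, it belongs to the smaller set $\M$.

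One member of $\M$ is the \emph{gamma chain ladder} $Q_{\lambda,\eps}$. Its first column is $C_{i,1}=\alpha\lambda_i\ell_1e^{\eps G_i}$. Given $C_{i,1},\dots,C_{i,t}$, the increment $X_{i,t+1}$ is gamma distributed with mean $(f_t-1)C_{i,t}$ and variance $\sigma_t^2C_{i,t}$.

We will use the standardized residuals
\[
\xi_{i,t}=\frac{C_{i,t+1}-f_tC_{i,t}}{\sigma_t\sqrt{C_{i,t}}},
\]
defined as $0$ if $C_{i,t}=0$. Distances are measured by $\tv(P,Q)=\sup_E|P(E)-Q(E)|$ and by the Hellinger affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$. The squared Hellinger distance is $1-\rho$, and
\begin{align}\label{eq:tvh}
1-\rho\leq\tv\leq\sqrt{1-\rho^2}.
\end{align}

\section{Large exposure asymptotics}\label{sec:results}

All limits are taken along a sequence $\alpha\to\infty$, and $\eps$ may depend on $\alpha$. We begin with a fixed number of periods.

\begin{theorem}\label{thm:equiv}
Consider the square in the general model, with $T$, $\lambda$ and the law of $L$ fixed and with {\rm(G)} satisfied. Let $0<\eps\leq1$ and $\eps^2\alpha\to\infty$.
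\begin{itemize}
\item[(a)] If $\eta_1,\dots,\eta_{T-1}$ are pairwise uncorrelated, then
\[
\tv(P_{\lambda,\eps},Q_{\lambda,\eps})\to0 .
\]
Moreover, under $P_{\lambda,\eps}$, the variables $\eps^{-1}\log(C_{i,1}/(\alpha\lambda_i\ell_1))$ and $\xi_{i,t}$, $i\leq T$, $t<T$, converge jointly in total variation to independent standard normal variables.
\item[(b)] Otherwise, $\liminf_{\alpha}\inf_{Q\in\M_K}\tv(P_{\lambda,\eps},Q)>0$ for every $K\geq1$.
\end{itemize}
\end{theorem}

By \eqref{eq:uncorr}, part (a) applies to the special model. Its second statement says that the data behave like those of the time series version of Mack's model, see Buchwalder et al.~\cite{BBMW06}, with normal innovations. The theorem has the following consequences for nonrandom exposures.

\begin{corollary}\label{cor:transfer}
Consider the model of Theorem \ref{thm:equiv}(a), and let $E^\alpha$ be Borel sets of arrays.
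\begin{itemize}
\item[(a)] If $Q(E^\alpha)\leq p$ for all $Q\in\M$, then $\limsup_\alpha\inf_{\lambda'\in\Lambda}P_{\lambda'}(E^\alpha)\leq p$ for every neighborhood $\Lambda$ of $\lambda$.
\item[(b)] Put $\lambda(h)=(\lambda_ie^{h_i/\sqrt\alpha})_{i\leq T}$. Suppose that $P_{\lambda(h)}(E^\alpha)-P_\lambda(E^\alpha)\to0$ for each $h\in\mathbb{R}^T$. Then $P_\lambda(E^\alpha)-Q_{\lambda,\eps}(E^\alpha)\to0$ for some $\eps\to0$ with $\eps^2\alpha\to\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
In part (a), think of $E^\alpha$ as the rejection region of a test of Mack's assumptions. Asymptotically, no such test has power above its level throughout a neighborhood of $\lambda$, even if it is shown the future payments. In part (b), think of $E^\alpha$ as the event that a prediction bound is exceeded, for the ultimate amount or for the one-year claims development result of \cite{MW08}. A calibration made in Mack's model carries over to $P_\lambda$, provided that its error probability is insensitive to changes of exposure of the size of the sampling noise. Under $P_{\lambda,\eps}$ it carries over without this proviso.
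\end{remark}

\begin{remark}\label{rem:necessary}
The condition $\eps^2\alpha\to\infty$ cannot be weakened. In the special model, the conclusion of Theorem \ref{thm:equiv}(b) holds whenever $\eps^2\alpha$ stays bounded, and in particular for $P_\lambda$ itself. This is verified at the end of the proof of Theorem \ref{thm:equiv}. In this sense both positions in \cite{MV00} and \cite{VE00} can be upheld. The models remain different for an observer who knows the exposures to within a relative error $O(\alpha^{-1/2})$, and the difference disappears for an observer whose uncertainty is of larger order.
\end{remark}

\subsection{The exact distance}

We now restrict attention to the special model and allow $T$, $q$ and $\lambda$ to depend on $\alpha$. We assume:
\begin{itemize}
\item[(A1)] The law of $Z$ is fixed and has moments of all orders. Either it is nonsingular, or $Z$ is integer-valued and the greatest common divisor of its possible values is $1$.
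\item[(A2)] There are constants $c,\gamma>0$ such that $m_{i,t}\geq c\alpha^\gamma$ and $\lambda_i\leq1/c$ for all $i,t$.
\item[(A3)] $0<\eps\leq1$ and $\eps^2\min_im_{i,1}\to\infty$.
\end{itemize}

\begin{theorem}\label{thm:distance}
Consider the triangle or the square in the special model, and assume {\rm(A1)--(A3)}. Let
\begin{align}\label{eq:Delta}
\Delta=e^{\eps^2/2}\,\frac{\mu_2}{\mu_1^2}\sum_{i=1}^{T}\sum_{t=1}^{T_i-1}\Big(\frac1{n_{i,t}}-\frac1{n_{i,t+1}}\Big)\Big(1+\frac1{\eps^2}+\frac{\kappa^2}2(t-1)\Big).
\end{align}
Then
\[
-\log\sup_{Q\in\M}\rho(P_{\lambda,\eps},Q)=(1+o(1))\frac\Delta8 .
\]
Consequently, $\inf_{Q\in\M}\tv(P_{\lambda,\eps},Q)$ is at most $(\frac12+o(1))\sqrt\Delta$. It tends to $0$ if and only if $\Delta\to0$, and to $1$ if and only if $\Delta\to\infty$.
\end{theorem}

For fixed $T$, $q$ and $\lambda$ we have $\Delta\asymp1/(\eps^2\alpha)$. Thus the closeness to $\M$ also holds for integer-valued claims satisfying (A1), including the Poisson model of \cite{RV98}.

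\begin{remark}\label{rem:drift}
The proof identifies the leading violation of \eqref{eq:mack}. Let
\begin{align}\label{eq:Vhat}
\Pi_{i,t}=\sum_{s=1}^t\frac{(X_{i,s}-C_{i,t}q_s/\beta_t)^2}{\phi\,C_{i,t}q_s/\beta_t},\qquad
\widehat V_{i,t}=-\frac1{\eps^2}\log\frac{C_{i,t}}{\mu_1n_{i,t}}-\frac\kappa2\big(\Pi_{i,t}-(t-1)\big).
\end{align}
Here $\Pi_{i,t}$ is Pearson's statistic for the fit of the first $t$ increments to the development pattern. With an error specified in Lemma \ref{lem:moments},
\[
\E[C_{i,t+1}\mid C_{i,1},\dots,C_{i,t}]\approx f_tC_{i,t}+\phi(f_t-1)\widehat V_{i,t}.
\]
The first term of $\widehat V_{i,t}$ is a credibility correction. The second says that an irregular history points to fewer and larger claims, so that less remains to be paid than the chain ladder predicts. The violation of Mack's variance condition does not contribute to $\Delta$.
\end{remark}

\begin{remark}
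Let $T$, $q$ and $\lambda$ be fixed, assume (A1) and (A3), and put $g=f_t\cdots f_{T-1}$. Lemma \ref{lem:moments}, applied with the periods $t+1,\dots,T$ merged into one, shows that under $P_{\lambda,\eps}$
\[
\E\Big[\frac{(C_{i,T}-gC_{i,t})^2}{C_{i,t}}\;\Big|\;C_{i,1},\dots,C_{i,t}\Big]\to\phi g(g-1)=\sum_{s=t}^{T-1}f_t\cdots f_{s-1}\sigma_s^2f_{s+1}^2\cdots f_{T-1}^2
\]
in probability. The right-hand side is Mack's standardized process variance. Under $P_\lambda$ the limit is random, and only its expectation has this value \cite[Theorem 3]{EL23}.
\end{remark}

\subsection{When Mack's assumptions can be refuted}

Fix $0<\underline\lambda<\overline\lambda$ and $K\geq1$, and put $\Lambda=[\underline\lambda,\overline\lambda]^T$. We test the hypothesis $\M_K$ against the special model with unknown nonrandom $\lambda\in\Lambda$, on the basis of the triangle. The smallest attainable sum of error probabilities is
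\[
\mathrm{err}=\inf_{E}\Big\{\sup_{Q\in\M_K}Q(E)+\sup_{\lambda\in\Lambda}P_\lambda(E^c)\Big\},
\]
where $E$ ranges over all rejection regions. Remark \ref{rem:drift} suggests looking for a negative covariance between Pearson's statistic and the next residual. Let $\widehat f_t=\sum_{i\leq T-t}C_{i,t+1}/\sum_{i\leq T-t}C_{i,t}$, with $\widehat f_t=1$ if the denominator vanishes, and put
\begin{gather*}
B_{i,t}=\sum_{s=1}^t\frac{(X_{i,s}-C_{i,t}q_s/\beta_t)^2}{\phi q_s}-(t-1)\frac{C_{i,t}}{\beta_t},\\
W=\sum_{t=1}^{T-1}\frac1{\beta_{t+1}}\sum_{i=1}^{T-t}B_{i,t}\big(C_{i,t+1}-\widehat f_tC_{i,t}\big),\qquad
S=\sum_{t=1}^{T-1}\frac{\sigma_t^2}{\beta_{t+1}^2}\sum_{i=1}^{T-t}B_{i,t}^2C_{i,t}.
\end{gather*}

\begin{theorem}\label{thm:test}
Consider the triangle in the special model. Assume {\rm(A1)} and that $Z$ is not constant. Let $T\to\infty$ with $T\leq\alpha^{1-\gamma}$ and $c/T\leq q_t\leq1/(cT)$ for all $t$, for constants $c,\gamma>0$. Put
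\[
\Gamma=\frac{T^2\log T}{\alpha}.
\]
\begin{itemize}
\item[(a)] If $\Gamma\to0$, then $\mathrm{err}\to1$. This remains true with $\M$ in place of $\M_K$.
\item[(b)] If $\Gamma\to\infty$, then $\mathrm{err}\to0$. More precisely, the region
\[
E=\{W\leq-\alpha^2\Gamma^{7/8},\ S\leq\alpha^4\Gamma^{5/4}\}
\]
satisfies $\sup_{Q\in\M_K}Q(E)\leq K\Gamma^{-1/2}$ and $\inf_{\lambda\in\Lambda}P_\lambda(E)\to1$.
\end{itemize}
\end{theorem}

\begin{remark}
A larger portfolio makes the violation of Mack's assumptions harder to detect, whereas a larger triangle makes it easier. Part (a) holds even for tests that know $q$ and the law of $Z$. The test in part (b) uses $q$ and $\phi$, and serves to show that the threshold is sharp. We do not treat the version with estimated $q$ and $\phi$. Neither do Theorems \ref{thm:distance} and \ref{thm:test} cover sparse triangles, in which some cells have a bounded expected number of claims.
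\end{remark}

\section{Numerical illustration}\label{sec:num}

We evaluate \eqref{eq:Delta} for the triangle with $T=10$, $\lambda_i=1$ and the development pattern used in \cite{EL23},
\[
q=(0.069, 0.172, 0.180, 0.194, 0.107, 0.075, 0.069, 0.047, 0.070, 0.018).
\]
This gives $\alpha\Delta\approx e^{\eps^2/2}(\mu_2/\mu_1^2)\big(115.4(1+\eps^{-2})+18.0\kappa^2\big)$ and the following rounded values.
\begin{center}
\begin{tabular}{lcccc}
\hline
claim size & $\mu_2/\mu_1^2$ & $\kappa$ & $\alpha\Delta$, $\eps=0.2$ & $\alpha\Delta$, $\eps=1$\\
\hline
constant & $1$ & $0$ & $3060$ & $380$\\
exponential & $2$ & $1/2$ & $6130$ & $780$\\
lognormal, $\var(\log Z)=1$ & $e$ & $e-1$ & $8470$ & $1270$\\
\hline
\end{tabular}
\end{center}
For $Z\equiv1$ and $\alpha=4\cdot10^6$, as in \cite{EL23}, and $\eps=0.2$, we get $\frac12\sqrt\Delta\approx0.014$. For exponential claims, $\alpha=10^5$ and $\eps=1$, we get $\frac12\sqrt\Delta\approx0.044$. With a few thousand claims per period and $\eps=0.2$, on the other hand, $\Delta$ is of order one. These numbers are values of the asymptotic formula and not finite-sample bounds.

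\section{Proofs}\label{sec:proofs}

We use the following multivariate version of Prokhorov's theorem, see \cite{BC16}. For i.i.d.~random vectors with a nonsingular law and finite second moments, the central limit theorem holds in total variation.

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Rows are independent and $T$ is fixed, so it suffices to consider one row. Drop the index $i$, and put $n=\alpha\lambda_i$ and $\zeta_t=(C_t-\Theta n\ell_t)/\sqrt{\Theta n}$.

A sum of $\Pois(y)$ copies of $L$ is a sum of $\lfloor y\rfloor$ i.i.d.~vectors, each a sum of $\Pois(1)$ copies, plus an independent remainder that is bounded in probability. By (G) these i.i.d.~vectors are nonsingular. Hence the centered sum, divided by $\sqrt y$, converges in total variation to $\Normal_T(0,\E[LL^\trans])$ as $y\to\infty$. Since $\Theta n\geq e^{-|G|}n$, dominated convergence shows that $(G,\zeta)$ converges in total variation to $\Normal_1(0,1)\otimes\Normal_T(0,\E[LL^\trans])$.

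Write $C_t=\Theta n\ell_tu_t$, where $u_t=1+\zeta_te^{-\eps G/2}/(\ell_t\sqrt n)$. On $\{C_1>0\}$,
\[
\widehat G:=\frac1\eps\log\frac{C_1}{n\ell_1}=G+\frac{\log u_1}\eps,\qquad
\xi_t=\frac{\zeta_{t+1}-f_t\zeta_t}{\sigma_t\sqrt{\ell_tu_t}}.
\]
These formulas define a map $\Psi_n:(G,\zeta)\mapsto(\widehat G,\zeta_1,\xi)$. Since $\eps\sqrt n\to\infty$, the map $\Psi_n$ and its derivative converge uniformly on balls in $\mathbb{R}^{T+1}$. The limit $\Psi$ is the invertible linear map obtained by setting all $u_t=1$. On any fixed ball, $\Psi_n$ is therefore eventually a diffeomorphism onto its image, and $\Psi_n^{-1}\to\Psi^{-1}$ at the interior points of the image of the ball under $\Psi$. By the change of variables formula and Scheff\'e's lemma, the image under $\Psi_n$ of the limiting normal law, restricted to the ball, converges in total variation to its image under $\Psi$. Letting the ball grow, we obtain
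\begin{align}\label{eq:tvlimit}
(\widehat G,\xi)\to\Normal_1(0,1)\otimes\Normal_{T-1}(0,\Omega)\quad\text{in total variation},
\end{align}
where $\Omega$ is the correlation matrix of $(\eta_1,\dots,\eta_{T-1})$.

(a) Under $Q_{\lambda,\eps}$, $\widehat G$ is standard normal. Given the past, $\xi_t$ is a standardized gamma variable with shape $(f_t-1)^2C_t/\sigma_t^2$, which tends to infinity in probability. A standardized gamma law converges in total variation to $\Normal_1(0,1)$ as its shape grows. Hence \eqref{eq:tvlimit} holds under $Q_{\lambda,\eps}$ with $\Omega$ replaced by the identity matrix. On $\{C_1>0\}$ the row is a function of $(\widehat G,\xi)$, and this event has probability tending to one. This proves (a).

(b) Suppose that $Q^\alpha\in\M_K$ and $\tv(P_{\lambda,\eps},Q^\alpha)\to0$ along a subsequence, along which we may assume $\eps\to\eps_0\in[0,1]$. Fix $s<t<T$. Under $Q^\alpha$, $(\xi,\sqrt{C_t/n})$ converges in distribution to $(\xi^0,J)$, where $\xi^0\sim\Normal_{T-1}(0,\Omega)$ is independent of $J=(\ell_te^{\eps_0G})^{1/2}>0$. Let $f'_t$ be the development factor of $Q^\alpha$, and put
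\[
\xi'_t=\xi_t-d_\alpha\sqrt{C_t/n},\qquad d_\alpha=\sqrt n(f'_t-f_t)/\sigma_t .
\]
By \eqref{eq:mack}, under $Q^\alpha$ we have $\E[\xi'_t\mid C_1,\dots,C_t]=0$ and $\E[\xi_t'^2]\leq K$. In particular $\xi'_t$ is tight, so $d_\alpha$ is bounded, and we may assume $d_\alpha\to d$. By uniform integrability,
\[
0=\E[\xi'_t\arctan\xi_s]\to\E[(\xi^0_t-dJ)\arctan\xi^0_s]=\Omega_{s,t}\E[\xi_s^0\arctan\xi_s^0].
\]
Thus $\Omega_{s,t}=0$ for all $s<t$, which proves (b).

Finally, we verify Remark \ref{rem:necessary}. If $\eps\sqrt n\to k<\infty$, then $H=(C_1-n\ell_1)/\sqrt n$ equals $k\ell_1G+\zeta_1+o_{\P}(1)$. So $(H,\xi_1)$ has a centered normal limit whose covariance is a positive multiple of $\E[L_1\eta_1]$. In the special model, $\E[L_1\eta_1]=-(f_1-1)\mu_2q_1\neq0$. The argument for (b), with $t=1$ and with $H$ in place of $\xi_s$, now gives a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transfer}]
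For (a), take $\eps=\alpha^{-1/4}$. The random exposures lie in $\Lambda$ with probability tending to one, so
\[
\inf_{\lambda'\in\Lambda}P_{\lambda'}(E^\alpha)\leq P_{\lambda,\eps}(E^\alpha)+o(1)=Q_{\lambda,\eps}(E^\alpha)+o(1)\leq p+o(1).
\]
For (b), dominated convergence gives $P_{\lambda,k/\sqrt\alpha}(E^\alpha)-P_\lambda(E^\alpha)\to0$ for each fixed $k$. The same is then true if $k\to\infty$ sufficiently slowly. Apply Theorem \ref{thm:equiv}(a) with $\eps=k/\sqrt\alpha$.
\end{proof}

The proof of Theorem \ref{thm:distance} rests on three lemmas. The first describes what a compound Poisson sum reveals about its number of terms. Its proof combines a local Edgeworth expansion with a truncation, a method used for Fisher information in \cite{BCG14}.

We write $\|\cdot\|_p$ for the $L^p$ norm, and $\dw(\nu)$ for the Wasserstein distance from a law $\nu$ to $\Normal_1(0,1)$, that is, the largest difference of expectations of a $1$-Lipschitz function. By Stein's method \cite[Lemma 2.4]{CGS11},
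\begin{align}\label{eq:steinbound}
\dw(\nu)\leq\sup_g\Big|\int\big(g'(x)-xg(x)\big)\nu(dx)\Big|,
\end{align}
where the supremum is over $g$ such that $|g|\leq2$, $|g'|\leq2$ and $g'$ is $2$-Lipschitz.

\begin{lemma}\label{lem:score}
Assume {\rm(A1)}. Let $X$ be a sum of $N\sim\Pois(m)$ independent copies of $Z$, and put
\[
z=\frac{X-\mu_1m}{\sqrt{\mu_2m}},\qquad R=N-m-\frac{X-\mu_1m}{\phi}.
\]
For each $p\geq1$ there is a constant $c_p$ such that, for all $m>0$,
\[
\Big\|\E[R\mid X]+\frac\kappa2(z^2-1)\Big\|_p\leq c_p\big(m^{-1/2}+m^{-1}\big).
\]
Moreover, the law of $z$ satisfies $\dw\leq\mu_3\mu_2^{-3/2}m^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Put $s=\sqrt{\mu_2m}$. For $Z$ independent of $z$, the Poisson law gives $\E[zg(z)]=(m/s)\E[Z(g(z+Z/s)-g(z))]$. The last statement follows from Taylor's formula and \eqref{eq:steinbound}.

For bounded $m$ we have $\|R\|_p=O(1)$ and $\|z^2\|_p=O(1/m)$, so we may let $m\to\infty$. Then $z$ and $R/\sqrt m$ have bounded moments of every order, as is seen from their cumulants. Put $h(x)=1-x/\phi$, so that $R=\sum_{j\leq N}h(Z_j)-m\E[h(Z)]$. We have
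\begin{align*}
\chi_0(u)&:=\E[e^{\ii uz}]=\exp\big(m\E[e^{\ii uZ/s}-1-\ii uZ/s]\big),\\
\chi_1(u)&:=\E[Re^{\ii uz}]=\chi_0(u)\,m\E[h(Z)(e^{\ii uZ/s}-1)].
\end{align*}
Note that $\E[Zh(Z)]=0$ and $\E[Z^2h(Z)]=-\kappa\mu_2$. Fix an integer $k\geq4p+2$. For $|u|\leq m^{1/7}$ and $l=0,1$, Taylor's formula gives
\[
\chi_l(u)=e^{-u^2/2}\Big(\sum_{j=0}^{k-1}m^{-j/2}A_{l,j}(u)+O\big(m^{-k/2}(1+|u|)^{3k+2}\big)\Big),
\]
with polynomials $A_{l,j}$ not depending on $m$, where $A_{0,0}=1$ and $A_{1,0}(u)=\kappa u^2/2$. For a small constant $\theta>0$ and $|u|\leq\theta s$ we have $|\chi_0(u)|\leq e^{-u^2/4}$, and $|\chi_1|=O(m)|\chi_0|$ everywhere. So the integrals of $|\chi_l|$ over $m^{1/7}\leq|u|\leq\theta s$ decay faster than any power of $m$. For larger $|u|$ we distinguish the two cases of (A1).

In the integer-valued case, $\E[\cos(xZ)]$ is bounded away from $1$ for $\theta\leq|x|\leq\pi$. Hence $\chi_0$ and $\chi_1$ are exponentially small in $m$ on $\theta s\leq|u|\leq\pi s$. Let $\mathcal{B}$ be the sure event, and let $\nu$ give mass $1/s$ to each point of the lattice $(\mathbb{Z}-\mu_1m)/s$.

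In the nonsingular case, write the law of $Z$ as a mixture in which one component $F$, of positive weight, has a bounded density. Let $N'$ be the Poisson number of claims drawn from $F$, let $\mathcal{B}=\{N'\geq3\}$, and let $\nu$ be Lebesgue measure. Restricting the expectations that define $\chi_0$ and $\chi_1$ to $\mathcal{B}$ changes them by exponentially small amounts, uniformly in $u$. The characteristic function $\widehat F$ is square integrable, and $|\widehat F(x)|\leq r<1$ for $|x|\geq\theta$. Conditioning on $(N,N')$ shows that, for $|u|\geq\theta s$, both restricted expectations are bounded by a constant times
\[
|\widehat F(u/s)|^2\,\E\big[(N+m)r^{N'-3}\big].
\]
The integral of this bound is exponentially small in $m$.

In both cases, Fourier inversion shows that the measures $\P(z\in dx,\mathcal{B})$ and $\E[R;z\in dx,\mathcal{B}]$ have $\nu$-densities $\pi_0$ and $\pi_1$ such that, uniformly in $x$,
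\[
\sqrt{2\pi}\,\pi_l(x)=e^{-x^2/2}\sum_{j=0}^{k-1}m^{-j/2}\widetilde A_{l,j}(x)+O(m^{-k/2}).
\]
Here the $\widetilde A_{l,j}$ are polynomials, $\widetilde A_{0,0}=1$ and $\widetilde A_{1,0}(x)=-\frac\kappa2(x^2-1)$.

Let $I=\{x:x^2\leq(k-1)\log m\}$. On $I$ we have $m^{-k/2}\leq m^{-1/2}e^{-x^2/2}$. Hence, for some $k'$ depending only on $k$,
\[
\frac{\pi_1(x)}{\pi_0(x)}+\frac\kappa2(x^2-1)=O\big(m^{-1/2}(1+|x|)^{k'}\big),\qquad x\in I .
\]
Now $\E[R\mid X]=\P(\mathcal{B}\mid X)\pi_1(z)/\pi_0(z)+\E[R;\mathcal{B}^c\mid X]$, and $\P(\mathcal{B}^c)$ is exponentially small. This gives the required bound on the event $\{z\in I\}$.

Outside $I$ we have $\pi_0=O(m^{-(k-1)/2})$, and $\P(|z|>\sqrt m)=O(m^{-k/2})$ by Markov's inequality. Thus $\P(z\notin I)=O(m^{1-k/2})$. By the inequalities of Jensen and Cauchy--Schwarz, the event $\{z\notin I\}$ contributes at most $O(m^{1/2})\P(z\notin I)^{1/(2p)}=O(m^{-1/2})$ to the $L^p$ norm.
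\end{proof}

For the second lemma, assume (A1)--(A3) and consider the model with random exposures. Fix $i$ and $t<T_i$, and let $\Delta_{i,t}$ be the corresponding term of \eqref{eq:Delta}, including the factor in front of the sums. Drop the index $i$, and write $C=C_t$, $n=n_t$ and
\[
m_*=\min_{j,s}m_{j,s},\qquad w=\frac{q_{t+1}}{\beta_{t+1}},\qquad v^2=\eps^{-2}+\kappa^2t,\qquad \delta^2=\frac{wv^2}{n}.
\]
All estimates below are uniform in $i$ and $t$. We have $w/n=1/n_t-1/n_{t+1}$ and $n\geq tm_*$. Together with (A2) and (A3) this gives
\begin{align}\label{eq:orders}
\Delta_{i,t}\asymp\delta^2,\qquad v\geq1,\qquad v^2/n\to0,\qquad wn\geq m_*/2,\qquad 1/\delta=O(\alpha).
\end{align}
Let $\A=\{C\geq1\}$. We write $Y=O_L(x)$ if $\|YI_\A\|_p=O(x)$ for every $p$, and define $o_L(x)$ similarly. These orders multiply by H\"older's inequality, and they are preserved by $\E_t=\E[\,\cdot\mid C_1,\dots,C_t]$.

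\begin{lemma}\label{lem:moments}
Assume {\rm(A1)--(A3)}. On $\A$, let $\nu_t$ be the conditional law of $\xi_t$ given $C_1,\dots,C_t$, and put $a=\E_t[\xi_t]$ and $b=\E_t[\xi_t^2]-1$. Then $\P(\A^c)=O(m_*^{-p})$ for every $p$ and, with $\widehat V=\widehat V_{i,t}$ from \eqref{eq:Vhat},
\begin{gather*}
a=\sqrt{\phi w/C}\,\widehat V+o_L(\delta)=O_L(\delta),\qquad b=o_L(\delta),\qquad \dw(\nu_t)=O_L(\delta+m_*^{-1/2}),\\
\E[a^2;\A]=(1+o(1))\Delta_{i,t}.
\end{gather*}
\end{lemma}

The proof uses an exact integration by parts identity for the conditional law of $\Theta$. Stein's identity was applied to posterior distributions in a similar spirit by Woodroofe \cite{Woodroofe92}.

\begin{proof}[Proof of Lemma \ref{lem:moments}]
\emph{Step 1: orders of magnitude.} Put
\[
U=C-\mu_1n\Theta,\qquad \widehat\Theta=\frac C{\mu_1n},\qquad Y=\frac U{\sqrt{\phi C}},\qquad \tau=\sqrt{\frac\phi C},
\]
so that $\Theta/\widehat\Theta=1-\tau Y$. The variables $\Theta$, $1/\Theta$ and $U/\sqrt n$ have bounded moments of every order. Hence the events $\{|U|>\mu_1n\Theta/2\}$ and $\{\mu_1n\Theta<2\}$, whose union contains $\A^c$, have probability $O(n^{-p})$ for every $p$. On $\A$ we have $1/\widehat\Theta\leq2/\Theta+\mu_1nI\{|U|>\mu_1n\Theta/2\}$. It follows that
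\begin{align}\label{eq:basic}
\widehat\Theta^{\pm1}=O_L(1),\quad Y=O_L(1),\quad\tau=O_L(n^{-1/2}),\quad\log\widehat\Theta-\eps G=O_L(n^{-1/2}).
\end{align}

Let $z_s$ and $R_s$ be the variables of Lemma \ref{lem:score} for the cell $X_s$, with $m=\Theta m_s$. Given $\Theta$, the cells are independent. Put
\[
V=-\frac G\eps+\sum_{s\leq t}\E[R_s\mid\Theta,X_s]=-\frac G\eps-\frac\kappa2\sum_{s\leq t}(z_s^2-1)+\sum_{s\leq t}r_s,
\]
where $r_s=\E[R_s\mid\Theta,X_s]+\frac\kappa2(z_s^2-1)$. For independent centered variables and $p\geq2$, the Marcinkiewicz--Zygmund inequality bounds the $L^p$ norm of a sum of $t$ terms by a constant times $\sqrt t$ times the largest $L^p$ norm of a term. We apply it given $\Theta$, use Lemma \ref{lem:score}, and integrate over $\Theta$. This yields $\sum_{s\le t}(z_s^2-1)=O_L(\sqrt t)$ and $\sum_{s\le t} r_s=O_L(\sqrt{t/m_*})$. If $\kappa=0$, then $Z$ is constant and $R_s=r_s=0$. In both cases $\sum_{s\le t} r_s=o_L(v)$ and $V=O_L(v)$.

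\emph{Step 2: integration by parts.} Let $N$ be the number of claims in the first $t$ cells. Given the counts and sizes of the claims in these cells, $\log\Theta$ has density proportional to $\exp(-x^2/(2\eps^2)+Nx-ne^x)$. Let $g$ be continuously differentiable, with $g$ and $g'$ of polynomial growth. The derivative of $Y$ with respect to $\log\Theta$ is $-(1/\tau-Y)$. Integrating by parts and then applying $\E_t$, we get on $\A$
\[
\E_t\big[(-G/\eps+N-n\Theta)g(Y)-(1/\tau-Y)g'(Y)\big]=0 .
\]
Here $N-n\Theta=Y/\tau+\sum_{s\leq t}R_s$. Conditioning first on $(\Theta,X_1,\dots,X_t)$ replaces $R_s$ by $\E[R_s\mid\Theta,X_s]$. Hence
\begin{align}\label{eq:stein}
\E_t\big[g'(Y)-Yg(Y)\big]=\tau\E_t\big[Vg(Y)+Yg'(Y)\big].
\end{align}
The choices $g(y)=1$, $y$ and $y^2$ give
\begin{align}\label{eq:three}
\begin{split}
\E_t[Y]&=-\tau\E_t[V],\\
\E_t[Y^2]&=1-\tau\E_t[VY+Y],\\
\E_t[Y^3]&=2\E_t[Y]-\tau\E_t[VY^2+2Y^2].
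\end{split}
\end{align}
In particular, $\E_t[Y]$, $\E_t[Y^2]-1$ and $\E_t[Y^3]$ are all $O_L(v/\sqrt n)=o_L(1)$.

\emph{Step 3: the observable part of $V$.} With $\Pi=\Pi_{i,t}$, splitting the weighted sum of squares around its weighted mean gives
\[
\Pi+Y^2=(1-\tau Y)\sum_{s\leq t}z_s^2=\sum_{s\leq t}z_s^2+O_L(t/\sqrt n).
\]
Both $\kappa t/\sqrt n$ and $\eps^{-2}/\sqrt n$ are $O(v^2/\sqrt n)=o(v)$. Together with \eqref{eq:basic}, this shows that
\[
V=\widehat V-\frac\kappa2(Y^2-1)+o_L(v),\qquad\widehat V=O_L(v).
\]
Since $\widehat V$ is a function of $C_1,\dots,C_t$, the conclusion of Step 2 yields
\begin{align}\label{eq:EV}
\E_t[V]=\widehat V+o_L(v),\qquad\E_t[VY]=o_L(v).
\end{align}

\emph{Step 4: the residual.} Since $(f_t-1)n=m_{t+1}$ and $1/f_t=1-w$,
\begin{align}\label{eq:xi}
\xi_t=\sqrt{(1-w)(1-\tau Y)}\;z_{t+1}-\sqrt w\,Y .
\end{align}
Given $(\Theta,C_1,\dots,C_t)$, the variable $z_{t+1}$ has mean $0$ and variance $1$. By \eqref{eq:three},
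\[
a=\sqrt w\,\tau\E_t[V],\qquad b=\tau^2\E_t[V]-w\tau\E_t[VY].
\]
The statements on $a$ and $b$ follow from \eqref{eq:EV}, because $v/n=\delta/\sqrt{wn}=o(\delta)$.

To bound $\dw(\nu_t)$, make three replacements in \eqref{eq:xi}. Replacing $\sqrt{1-\tau Y}$ by $1$ costs at most $\tau\E_t|Y|=O_L(n^{-1/2})$. Replacing $z_{t+1}$ by an independent standard normal variable costs $O_L(m_*^{-1/2})$, by Lemma \ref{lem:score} applied given $(\Theta,C_1,\dots,C_t)$. Replacing $Y$ by another independent standard normal variable costs at most $2\sqrt w\,\tau\E_t[|V|+|Y|]=O_L(\delta)$, by \eqref{eq:steinbound} and \eqref{eq:stein}. The resulting variable is standard normal.

\emph{Step 5: the constant.} Let $\Pi^*=\Pi\widehat\Theta/\Theta=\sum_{s\leq t}z_s^2-U^2/(\mu_2n\Theta)$, where the last expression is also defined off $\A$. This is the quadratic form in $(z_1,\dots,z_t)$ of an orthogonal projection matrix $H$ of rank $t-1$. Given $\Theta$, the $z_s$ are independent and standardized, with fourth cumulants $\mu_4/(\mu_2^2\Theta m_s)$. Thus
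\[
\E[\Pi^*\mid\Theta]=t-1,\qquad\var(\Pi^*\mid\Theta)=2(t-1)+\sum_{s\leq t}\frac{H_{s,s}^2\,\mu_4}{\mu_2^2\Theta m_s}.
\]
Put $V^*=-G/\eps-\frac\kappa2(\Pi^*-(t-1))$. As in Step 3, $\widehat V=V^*+o_L(v)$. By \eqref{eq:basic},
\[
a=\Big(\frac{\mu_2w}{\mu_1^2n}\Big)^{1/2}\Theta^{-1/2}V^*+o_L(\delta).
\]
We have $\E[1/\Theta]=e^{\eps^2/2}$ and $\E[G^2/\Theta]=(1+\eps^2)e^{\eps^2/2}$. Therefore
\[
\E[V^{*2}/\Theta]=e^{\eps^2/2}\Big(1+\frac1{\eps^2}+\frac{\kappa^2}2(t-1)\Big)+O(\kappa^2t/m_*).
\]
The error term is $o(v^2)$. So is the contribution of $\A^c$ to this expectation, by the Cauchy--Schwarz inequality. This proves the last statement.
\end{proof}

The third lemma gives the cost of correcting the first two moments of a nearly normal law.

\begin{lemma}\label{lem:projection}
Let $\nu$ be a law on $\mathbb{R}$ with mean $a$ and second moment $1+b$.
\begin{itemize}
\item[(a)] Every law $\nu'$ with mean $0$ and variance $1$ satisfies $1-\rho(\nu,\nu')\geq a^2/(8+4b)$.
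\item[(b)] For each $\eta>0$ there is a $\theta>0$ with the following property. If $|a|+|b|+\dw(\nu)\leq\theta$, then there is a law $\nu'\ll\nu$, depending measurably on $\nu$, with mean $0$, variance $1$ and $1-\rho(\nu,\nu')\leq(1+\eta)(a^2+b^2)/8$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:projection}]
(a) Write $a=\int x(\sqrt{d\nu}+\sqrt{d\nu'})(\sqrt{d\nu}-\sqrt{d\nu'})$. The Cauchy--Schwarz inequality gives $a^2\leq2(2+b)\cdot2(1-\rho)$.

(b) Let $h(x)=(1,x,x^2-1)^\trans$, let $\omega:\mathbb{R}\to[0,1]$ be Lipschitz with compact support, and put $H=\int hh^\trans\omega\,d\nu$. Under the standard normal law, $hh^\trans$ has expectation $\operatorname{diag}(1,1,2)$. The entries of $hh^\trans\omega$ are Lipschitz. So if $\omega=1$ on a large interval and $\theta$ is then chosen small, all eigenvalues of $H$ are at least $(1+\eta)^{-1/2}$. Put
\[
y=(0,a,b)^\trans,\qquad u=\omega h^\trans H^{-1}y,\qquad d\nu'=(1-u)\,d\nu .
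\]
Then $\sup|u|=O(\theta)$ and $\int h\,d\nu'=(1,a,b)^\trans-y=(1,0,0)^\trans$. For small $\theta$, $\nu'$ is thus a law with mean $0$ and variance $1$. Since $\omega^2\leq\omega$, we have $\int u^2d\nu\leq y^\trans H^{-1}y\leq(1+\eta)^{1/2}(a^2+b^2)$. Finally, for small $\theta$,
\[
1-\rho(\nu,\nu')=\frac12\int\frac{u^2}{(1+\sqrt{1-u})^2}\,d\nu\leq\frac{(1+\eta)^{1/2}}8\int u^2d\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distance}]
Put $\Delta_i=\sum_{t<T_i}\Delta_{i,t}$. By \eqref{eq:orders}, summation by parts and $n_{i,t}\geq tm_*$,
\begin{align}\label{eq:row}
\Delta_i=O\Big(\frac1{\eps^2m_{i,1}}+\frac{\log T}{m_*}\Big).
\end{align}
This tends to zero uniformly in $i$, because (A2) implies $T=O(\alpha)$. The set $\M$ consists of all products of row laws satisfying \eqref{eq:mack} with the matching parameters, and the affinity of product laws is the product of the affinities. It therefore suffices to show, uniformly in $i$, that the infimum of $x=1-\rho(P,Q)$ is $(1+o(1))\Delta_i/8$. Here $P$ is the law of row $i$ under $P_{\lambda,\eps}$, and $Q$ ranges over such row laws.

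Let $P^t$ and $Q^t$ be the laws of $(C_1,\dots,C_t)$. Let $h_t$ be one minus the affinity of the two conditional laws of $C_{t+1}$ given $(C_1,\dots,C_t)$. On $\A$ it may equally be computed from the conditional laws of $\xi_t$. We have $\rho(P^{t+1},Q^{t+1})=\int(1-h_t)\sqrt{dP^tdQ^t}$, and hence
\begin{align}\label{eq:chain}
x=1-\rho(P^1,Q^1)+\sum_{t<T_i}\int h_t\sqrt{dP^tdQ^t}.
\end{align}
In particular $1-\rho(P^t,Q^t)\leq x$. By the Cauchy--Schwarz inequality, every $k\in L^2(P^t)$ then satisfies
\begin{align}\label{eq:swap}
\Big|\int k\sqrt{dP^tdQ^t}-\E[k]\Big|\leq\|k\|_2\sqrt{2x},
\end{align}
where the expectation and the norm refer to $P$.

\emph{Lower bound.} On $\A$, the conditional law of $\xi_t$ under $Q$ has mean $0$ and variance $1$. By Lemma \ref{lem:projection}(a), $h_t\geq k_t:=I_\A a^2/(8+4b)$. Since $b\geq-1$, Lemma \ref{lem:moments} gives $\E[k_t]=(1+o(1))\Delta_{i,t}/8$ and $\|k_t\|_2=O(\Delta_{i,t})$. By \eqref{eq:chain} and \eqref{eq:swap},
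\[
x\geq\big(1-o(1)-O(\sqrt x)\big)\Delta_i/8,
\]
where the $o(1)$ term and the implied constant do not depend on $Q$. Either $x\geq\Delta_i$ or $\sqrt x\leq\sqrt{\Delta_i}\to0$. In both cases $x\geq(1-o(1))\Delta_i/8$.

\emph{Upper bound.} Fix $\eta>0$ and the corresponding $\theta$ of Lemma \ref{lem:projection}(b). Choose versions of the conditional laws under $P$ that have nonnegative increments for every history. Call a history $(C_1,\dots,C_t)$ good if $C_t\geq1$ and $|a|+|b|+\dw(\nu_t)\leq\theta$, and bad otherwise. Define $Q$ by $Q^1=P^1$ and the following transitions. After a good history, $\xi_t$ has the law $\nu'_t$ of Lemma \ref{lem:projection}(b). After a bad history, we use the transition of the gamma chain ladder, with $C_{t+1}=0$ if $C_t=0$. The increments are nonnegative since $\nu_t'\ll\nu_t$, and \eqref{eq:mack} holds exactly with the matching parameters.

By Lemma \ref{lem:moments} and Markov's inequality, a bad history has $P$-probability $O(\delta^p+m_*^{-p/2})$ for every $p$. This is $o(\delta^4)$ for large $p$, because $\delta\to0$, $1/\delta=O(\alpha)$ and $m_*\geq c\alpha^\gamma$. Hence
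\[
h_t\leq k'_t:=\tfrac18(1+\eta)(a^2+b^2)I_\A+I\{\text{bad history}\},
\]
where $\E[k'_t]=(1+\eta+o(1))\Delta_{i,t}/8$ and $\|k'_t\|_2=O(\Delta_{i,t})$. By \eqref{eq:chain} and \eqref{eq:swap},
\[
x\leq\big(1+\eta+o(1)+O(\sqrt x)\big)\Delta_i/8 .
\]
Since $x\leq1$, this shows first that $x=O(\Delta_i)\to0$, and then that $x\leq(1+\eta+o(1))\Delta_i/8$. As $\eta$ is arbitrary, the formula for the affinity follows. The statements on total variation follow from \eqref{eq:tvh}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Put $m=\alpha/T\geq\alpha^\gamma$, so that $\Gamma=T\log T/m$.

(a) Take $\lambda_i=(\underline\lambda\,\overline\lambda)^{1/2}$ for all $i$ and $\eps^{-2}=k\log T$. Choose the constant $k$ so large that
\[
T\,\P\big(\eps|G_1|>\tfrac12\log(\overline\lambda/\underline\lambda)\big)\to0 .
\]
Then the random exposures lie in $\Lambda$ with probability tending to one. Conditions (A2) and (A3) hold, and $\Delta=O(\Gamma)\to0$ by \eqref{eq:row}. Theorem \ref{thm:distance} provides $Q^\alpha\in\M$ with $\tv(P_{\lambda,\eps},Q^\alpha)\to0$. Uniformly in $E$,
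\[
\sup_{\lambda'\in\Lambda}P_{\lambda'}(E^c)\geq P_{\lambda,\eps}(E^c)-o(1)\geq1-Q^\alpha(E)-o(1).
\]
Since the empty region shows that $\mathrm{err}\leq1$, this proves (a).

(b) Let $\overline B_t=\sum_{i\leq T-t}B_{i,t}C_{i,t}/\sum_{i\leq T-t}C_{i,t}$, with $0/0=0$. For every real $y$,
\begin{align}\label{eq:centre}
\sum_{i\leq T-t}B_{i,t}\big(C_{i,t+1}-\widehat f_tC_{i,t}\big)=\sum_{i\leq T-t}(B_{i,t}-\overline B_t)(C_{i,t+1}-yC_{i,t}).
\end{align}

\emph{The level.} Let $Q\in\M_K$ and take $y=f'_t$. Then $W$ is a sum of martingale differences for the filtration generated by the columns. Given the first $t$ columns, its $t$th term has variance
\[
\frac{\sigma_t'^2}{\beta_{t+1}^2}\sum_{i\leq T-t}(B_{i,t}-\overline B_t)^2C_{i,t},
\]
which is at most $K$ times the $t$th term of $S$. Let $W'$ be obtained from $W$ by retaining the $t$th term only if the first $t$ terms of $S$ have sum at most $\alpha^4\Gamma^{5/4}$. This condition depends only on the first $t$ columns, so $\E[W'^2]\leq K\alpha^4\Gamma^{5/4}$. Since $W'=W$ on $E$, Chebyshev's inequality gives $Q(E)\leq K\Gamma^{-1/2}$.

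\emph{The power.} We work under $P_\lambda$, and all bounds are uniform in $\lambda\in\Lambda$. For one row, with the index $i$ dropped, put $y_s=X_s-\mu_1m_s$, $U_t=\sum_{s\leq t}y_s$, $w_t=q_{t+1}/\beta_{t+1}$ and
\[
M_t=\sum_{s\leq t}\Big(\frac{y_s^2}{\mu_2m_s}-1\Big),\quad
J_t=\frac{U_t^2}{\mu_2n_t}-1+\frac{(t-1)U_t}{\mu_1n_t},\quad
D_t=\frac{y_{t+1}}{n_{t+1}}-\frac{w_tU_t}{n_t}.
\]
These variables are centered. Direct calculation gives
\[
B_t=\alpha\lambda_i\mu_1(M_t-J_t),\qquad(C_{t+1}-f_tC_t)/\beta_{t+1}=\alpha\lambda_iD_t .
\]
We have $n_t\asymp tm$ and $w_t\asymp1/t$. Hence, for every $p$,
\begin{gather*}
\|U_t\|_p=O(\sqrt{tm}),\qquad\|M_t\|_p=O(\sqrt t),\\
\|J_t\|_p=O(1+\sqrt{t/m}),\qquad\|D_t\|_p=O(1/(t\sqrt m)).
\end{gather*}
By \eqref{eq:centre} with $y=f_t$,
\begin{align}\label{eq:Wsplit}
W=\alpha^2\mu_1\sum_i\lambda_i^2W_i-\alpha\sum_t\overline B_t\sum_{i\leq T-t}\lambda_iD_{i,t},\qquad
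W_i=\sum_{t\leq T-i}(M_{i,t}-J_{i,t})D_{i,t}.
\end{align}

We first compute the mean of $W_i$. We have $\E[M_tU_t]=t\mu_3/\mu_2$ and $\E[J_tU_t]=\mu_3/\mu_2+(t-1)\phi$. Therefore
\begin{align}\label{eq:cov}
\E[(M_t-J_t)U_t]=(t-1)\phi\kappa,\qquad\E[W_i]=-\phi\kappa\sum_{t\leq T-i}\frac{(t-1)w_t}{n_t}.
\end{align}
Since $\kappa>0$, it follows that $-\sum_i\lambda_i^2\E[W_i]\asymp\Gamma$.

For the variance, write
\[
W_i=\sum_t(M_t-J_t)\frac{y_{t+1}}{n_{t+1}}+\sum_t\frac{w_t}{n_t}J_tU_t-\sum_t\frac{w_t}{n_t}M_tU_t .
\]
The first sum is a martingale with variance $O(\sum_t1/(tm))=O(\log T/m)$. The second has $L^2$ norm $O(m^{-1/2}+\log T/m)=O(m^{-1/2})$, by the triangle inequality. For the third, note that $(M_t,U_t)$ has independent centered increments. So $M_tU_t-\E[M_tU_t]$ is a martingale, and its variance is $O(t^2m)$. The third sum thus has variance
\[
O\Big(\sum_{s\leq t<T}\frac1{s^2m}\cdot\frac1{t^2m}\cdot s^2m\Big)=O(\log T/m).
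\]
The rows are independent, and hence $\var(\sum_i\lambda_i^2W_i)=O(\Gamma)$.

Next we bound the second term of $W$ in \eqref{eq:Wsplit}. Put $k=T-t$. The products $B_{i,t}C_{i,t}$, $i\leq k$, are independent. They have mean $O(\alpha t)$ by \eqref{eq:cov}, and $L^2$ norm $O(\alpha t^{3/2}m)$. The event that $C_{i,t}\geq\mu_1n_{i,t}/2$ for all $i,t$ has probability $1-O(T^2m^{-p})$ for every $p$, which tends to one. On this event, $|\overline B_t|$ is bounded by a variable with $L^2$ norm $O(\alpha/m+\alpha\sqrt{t/k})$. Also, $\|\sum_{i\leq k}\lambda_iD_{i,t}\|_2=O(\sqrt k/(t\sqrt m))$. On the same event, the second term therefore has $L^1$ norm
\[
O\Big(\alpha^2\sum_{t<T}\Big(\frac{\sqrt T}{tm^{3/2}}+\frac1{\sqrt{tm}}\Big)\Big)=O\big(\alpha^2\sqrt{T/m}\big)=O(\alpha^2\sqrt\Gamma).
\]
Altogether, $W/\alpha^2\leq-c'\Gamma+O_{\P}(\sqrt\Gamma)$ for a constant $c'>0$.

Finally, $\sigma_t^2/\beta_{t+1}^2=\phi w_t/\beta_t^2=O(T^2/t^3)$ and $\E[B_{i,t}^2C_{i,t}]=O(\alpha^2t^2m)$. Thus $\E[S]=O(\alpha^2mT^3\log T)=O(\alpha^4\Gamma)$. Since $\Gamma\to\infty$, both inequalities defining $E$ hold with probability tending to one.
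\end{proof}

\end{document}
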